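# The Faithfulness Cost of Causal Conclusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based causal discovery assumes that every observed independence is produced by the causal structure. We determine how many instances of this assumption a single conclusion needs, when all other independencies may be coincidences. Without hidden variables, every identifiable causal relation follows from at most **two**, however long the causal pathway, and every identifiable non-causal relation from at most **three**. With hidden variables and selection bias, **two** suffice for every invariant arrowhead of the partial ancestral graph (PAG), **three** for every visible edge, and **five** for every identifiable cause of selection. These constants are optimal and do not depend on the number $n$ of variables. For the remaining ancestral relations the worst case is $\Theta(n)$. The independencies that carry a conclusion can be found from the PAG in polynomial time.

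## 1 Introduction

Causal discovery from observational data uses two kinds of evidence. Dependencies constrain the causal graph through the Markov condition alone, and the chance of reporting a false one can be controlled. Independencies need the faithfulness assumption, since an apparent independence may be due to a weak effect or to cancelling paths. No significance level controls that risk (Robins et al., 2003), and near-cancellations are common (Uhler et al., 2013).

The FCI algorithm (Spirtes et al., 2000; Zhang, 2008a) finds every identifiable edge mark, but it does so by passing orientations from one edge to the next. A mark may therefore depend on a long series of independence decisions. Claassen and Heskes (2011) recast this process as logical inference from minimal (in)dependencies. They noted that a conclusion usually has many derivations, and proposed using this freedom to make the output more robust and accountable. How far can that proposal go? How few independencies must be trusted to justify a causal conclusion?

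**Related work**

Cooper (1997) and Mani et al. (2006) gave local patterns that establish a causal relation from one or two independencies, and Versteeg et al. (2022) studied such patterns under selection bias. These patterns are incomplete. The complete systems of Zhang (2008a) and Claassen and Heskes (2011) are recursive, and come with no constant bound on the length of a derivation.

Other work weakens faithfulness globally (Ramsey et al., 2006; Zhang and Spirtes, 2008; Raskutti and Uhler, 2018). These weakenings tolerate detectable violations. When the observed independencies exactly match some DAG, each of them implies full faithfulness. That is the case studied here.

Shiragur et al. (2024) and Franquesa Monés et al. (2026) reduce the total number of tests needed for learning without hidden variables. We instead count the accepted independencies on which a conclusion logically rests. To our knowledge this quantity has not been determined before.

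We find its exact worst case for arrowheads, visible edges, selection and non-causal relations, and for causal relations without hidden variables. For general causal relations we find it up to a constant factor. In particular, the long derivations that FCI uses for arrowheads can always be avoided, while those for some tails cannot be avoided by any method.

Section 2 gives background, and Section 3 defines the cost of a conclusion. Section 4 bounds it, and Section 5 collects the bounds in Theorem 1. Proofs are in the Appendix.

## 2 Background

### 2.1 Causal systems

A *system* $G$ is a DAG over $n$ observed variables $\mathbf V$, hidden variables, and selection variables $\mathbf S$. It is *causally sufficient* if it has only observed variables. For single variables $X,Y$ and a set $\mathbf K\subseteq\mathbf V\setminus\{X,Y\}$, the statement $X\perp Y\mid\mathbf K$ holds in $G$ if $\mathbf K\cup\mathbf S$ d-separates $X$ from $Y$. Let $J(G)$ be the set of statements that hold.

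The *scope* of the statement is $\{X,Y\}\cup\mathbf K$. A node $Z$ outside the scope *destroys* it if $X\not\perp Y\mid\mathbf K\cup Z$. The statement is *minimal*, written $X\perp Y\mid[\mathbf K]$, if it fails whenever one node is removed from $\mathbf K$.

Write $X\Rightarrow Y$ if there is a directed path from $X$ to $Y$. Call $X$ *selected* if $X\Rightarrow\mathbf S$. Put

$$X\preceq Y\quad\text{iff}\quad X=Y,\ \ X\Rightarrow Y,\ \text{ or }\ X\Rightarrow\mathbf S .$$

Let $\mathrm{An}(\mathbf T)$ be the set of observed nodes that are $\preceq$ some member of $\mathbf T$. The relation $\preceq$ is transitive, and only selected nodes lie on its cycles. This gives a principle that we use often.

**(P)** If every member of $\mathbf T\setminus\mathbf T_0$ is $\preceq$ another member of $\mathbf T$, then every member of $\mathbf T$ is selected or $\preceq$ a member of $\mathbf T_0$.

### 2.2 Ancestral graphs

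The *maximal ancestral graph* (MAG) of a system joins two observed nodes when no set separates them. The mark at $X$ on an edge to $Y$ is a tail if $X\preceq Y$, and an arrowhead otherwise. A star stands for any mark. We identify an ancestral graph with the system obtained by replacing each bidirected edge by a hidden parent and each undirected edge by a selection child (Richardson and Spirtes, 2002).

A *collider path* is one whose interior nodes are all colliders; a single edge counts. A collider walk contains a collider path with the same ends. The *augmented graph* on $\mathbf T$ joins two nodes when a collider path inside $\mathbf T$ connects them. We use four standard facts.

**(F1)** $X\perp Y\mid\mathbf K$ holds iff $\mathbf K$ separates $X$ from $Y$ in the augmented graph on $\mathrm{An}(\{X,Y\}\cup\mathbf K)$. This holds in any ancestral graph (Richardson and Spirtes, 2002).

**(F2)** If $X\not\perp Y\mid\mathbf K$ and a directed path from $Y$ to $Y'\ne X$ avoids $\mathbf K\cup\mathbf S$, then $X\not\perp Y'\mid\mathbf K$. (Append the path to an open walk.)

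**(F3)** A node outside the scope destroys $X\perp Y\mid\mathbf K$ iff it is dependent on both $X$ and $Y$ given $\mathbf K$. This follows from composition and weak transitivity (Pearl, 1988).

**(F4)** Two MAGs have the same independencies iff they have the same adjacencies, the same unshielded colliders, and the same collider status for $Z$ on every path that is discriminating for $Z$ in both (Spirtes and Richardson, 1997).

Here $A,\dots,U,Z,Y$ is *discriminating* for $Z$ if $A,Y$ are non-adjacent and each node strictly between $A$ and $Z$ is a collider and a parent of $Y$.

### 2.3 The FCI rules

The PAG shows the marks shared by all MAGs of an equivalence class, and circles elsewhere. Zhang (2008a) proved that rules R0–R10, with R0 applied first, place exactly these invariant marks. We list the premises of each rule that we need, followed by the marks it places.

- **R0.** An unshielded collider: its two arrowheads.
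- **R1.** $U*\!\!\to W$, and $U,W,X$ is an unshielded noncollider: $W\to X$.
- **R2.** $W\to Z*\!\!\to X$ or $W*\!\!\to Z\to X$, with $W,X$ adjacent: $W*\!\!\to X$.
- **R3.** Adjacent nodes $X$ and $W$ are a collider and a noncollider, respectively, between the same non-adjacent pair: $W*\!\!\to X$.
- **R4.** A discriminating path $A,\dots,U,Z,Y$: either (a) $Z\to Y$ or (b) $U\leftrightarrow Z\leftrightarrow Y$.
- **R5.** A cycle of unshielded noncolliders: tails on its edges.
- **R6.** An undirected edge at $Z$: tails at $Z$.
- **R7.** An unshielded noncollider $X,Z,Y$ with a tail at $X$: a tail at $Z$ on its edge to $Y$.
- **R8.** A tail at $Z$ on an edge to $X$, and $X\to Y$: the tail of $Z\to Y$.
- **R9.** An edge $Z*\!\!\to Y$ on a cycle whose nodes other than $Y$ are unshielded noncolliders: the tail of $Z\to Y$.
- **R10.** $Z$ is interior to a walk between two parents of $Y$, all of whose interior nodes are unshielded noncolliders: the tail of $Z\to Y$.

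Zhang (2008a, Lemma 4.1 and Theorem 2) also proved the following.

**(F5)** The edges with two circles form a chordal graph. Orient this graph acyclically without unshielded colliders, and turn every edge ∘→ or —∘ into →. The result is a MAG in the class.

All bidirected and undirected edges of this MAG are invariant. If there is no edge $W$ —∘ $X$, we can make $X$ a source of the chordal graph. This gives a MAG $M_X$ in which every arrowhead at $X$ is invariant. If the class contains a DAG, then R5–R7 never apply, so $M_X$ exists and is a DAG.

## 3 Inference from trusted independencies

### 3.1 Certificates

Let $J$ be the set of observed independencies. Fix a class of systems: all systems, or the causally sufficient ones. A system $G$ in the class is an *explanation* if $J(G)\subseteq J$. This is just the Markov condition. It is *faithful* if $J(G)=J$.

**Definition.** A set $I\subseteq J$ is a *certificate* for a conclusion if that conclusion holds in every explanation $G$ with $I\subseteq J(G)$. The conclusion is *identifiable* if $J$ itself is a certificate. Its *cost* is the smallest size of a certificate.

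We call the members of $I$ *trusted*. Nothing is assumed about the other independencies. If a certified conclusion is false, one of the trusted independencies is a coincidence.

As usual for completeness results, we assume that some faithful system exists. We do not assume that the true system is faithful.

### 3.2 Rules that use one independence

**Lemma 1.** In any system:

1. If $Z$ destroys an independence, then $Z\not\preceq W$ for every $W$ in its scope.
2. If $X\perp Y\mid[\mathbf K]$, then each $Z\in\mathbf K$ has $Z\preceq X$ or $Z\preceq Y$.
3. If $A\perp X\mid[\mathbf K]$ and $X\not\preceq A$, then $X\not\preceq W$ for every $W\in\mathbf K$.
4. If $X\perp Y\mid\mathbf K$, $X$ is not selected, and $X\not\preceq W$ for every $W\in\mathbf K$, then $X\not\preceq Y$.

Items 1 and 2 are Lemma 2 of Claassen and Heskes (2011). Item 4 is a version of a rule of Entner et al. (2013); see also Magliacane et al. (2016).

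Every observed dependence holds in every explanation. So the lemma applies to a trusted independence with "destroys" and "minimal" read off from $J$.

**Example.** Let $A\to Z_1\leftarrow B$ and $Z_1\to\dots\to Z_k$, with $k\ge3$. FCI reaches the last arrowhead through $k-1$ uses of R1. But $Z_k$ destroys $A\perp B$, and $A\perp Z_k\mid[Z_{k-1}]$ holds, so items 1 and 3 give the arrowhead from two independencies. Adding the edge $A\to Z_k$ removes the second one. Then $Z_k$ destroys $A\perp Z_{k-1}\mid Z_1$, which is a certificate by itself.

### 3.3 Discriminating paths

The blocking-node rule of Claassen and Heskes (2011, Lemma 4) has two non-causal premises for each collider on a path. Certifying them separately could be expensive. The first premise turns out to be enough.

**Lemma 2.** In a system, let $U_0\perp Y\mid[\mathbf K]$, and let $U_1,\dots,U_m\in\mathbf K$ be distinct nodes that cannot be separated from $Y$. Suppose that, for all $0\le j<i\le m$, no set containing $U_{j+1},\dots,U_{i-1}$ separates $U_j$ from $U_i$. If $U_1\not\preceq U_0$, then $U_i\preceq Y$ for all $i\ge1$.

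## 4 The cost of causal information

Fix a faithful MAG $M$, and write $\mathrm{Pa}(X)$ for the parents of $X$ in $M$. By (F1), each non-adjacent pair has a *canonical* independence

$$\sigma(A,B):\qquad A\perp B\mid \mathrm{An}(\{A,B\})\setminus\{A,B\}.$$

Write $X\rhd W$ if $X$ destroys a canonical independence with $W$ in its scope. That one independence certifies $X\not\preceq W'$ for all $W'\in\mathrm{An}(W)$.

### 4.1 Invariant arrowheads

**Definition.** A *chain* is a chordless path $Z_0,\dots,Z_k$ in $M$, with $k\ge2$, such that $Z_1\rhd Z_0$ and, for $1\le i<k$, we have $Z_i\to Z_{i+1}$ and $Z_{i+1}\not\rhd Z_i$.

**Lemma 3.** For every invariant arrowhead $W*\!\!\to X$, either $X\rhd W$ or some chain ends in $W,X$.

A chain can be arbitrarily long, but one independence spans it.

**Lemma 4.** If a chain starts at $A$ and ends in $W,X$, then $W\rhd A$, $X\rhd A$, and $A\perp X\mid\mathrm{Pa}(X)$. Every subset of $\mathrm{Pa}(X)$ that separates $A$ from $X$ contains $W$ and every $D\in\mathrm{Pa}(X)$ with $D*\!\!\to W$.

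**Corollary 5.** Every invariant arrowhead $W*\!\!\to X$ has one of two forms:

1. $X$ destroys an independence whose scope contains $W$;
2. $X$ destroys an independence whose scope contains a node $A$, and $A\perp X\mid[\mathbf K]$ with $W\in\mathbf K$.

It therefore follows from at most two independencies and $n-1$ dependencies.

This removes the recursion from Lemma 7 of Claassen and Heskes (2011).

For arbitrary pairs, the cost depends on the extent of identifiable confounding. Let $d$ be the largest number of nodes in a connected component of the bidirected edges of the PAG, with $d=1$ if there are none.

**Lemma 6.** In either class, every identifiable relation $X\not\preceq Y$ costs at most $\max(3,d+1)$.

### 4.2 Invariant tails

Call an edge $X\to Y$ of the PAG *anchored* if the PAG has a path $U_0*\!\!\to U_1,\dots,U_m=X$, with $m\ge1$, such that $U_0$ is not adjacent to $Y$ and $U_1,\dots,U_{m-1}$ are colliders and parents of $Y$. All edges oriented by R1 or R4(a) are anchored.

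If the path can be chosen to end with an arrowhead at $X$, the edge is *visible*. Visible edges are the basis for identifying causal effects from a PAG (Zhang, 2008b).

**Lemma 7.** For an anchored edge, $X\preceq Y$ costs at most 3. For a visible edge, $X\Rightarrow Y$ costs at most 3.

Call a set $\mathbf T\ni Y$ *supported for $Y$* if every $Z\in\mathbf T\setminus\{Y\}$ has an anchored edge into $\mathbf T$, or is an unshielded noncollider between two members of $\mathbf T$.

**Lemma 8.** The relation $X\preceq Y$ is identifiable iff $X$ lies in a set supported for $Y$. In that case it costs at most $3(n-1)$.

Here $X$ and $Y$ need not be adjacent. For selection, the bound is again a constant.

**Lemma 9.** Every identifiable relation $X\Rightarrow\mathbf S$ costs at most 5.

### 4.3 Causal sufficiency

Without hidden variables, the linear bound collapses.

**Lemma 10.** In the causally sufficient class, every identifiable relation $X\Rightarrow Y$ costs at most 2.

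This includes indirect relations, and relations for which no single directed path is shared by all equivalent DAGs.

### 4.4 Lower bounds

**Lemma 11.** There are identifiable conclusions of each of the following kinds.

1. In either class, an arrowhead and a visible edge of cost at least 2.
2. In either class, a relation $X\not\preceq Y$ of cost at least 3, with $d=1$.
3. A visible edge for which $X\Rightarrow Y$ costs at least 3.
4. A relation $X\Rightarrow\mathbf S$ of cost at least 5.
5. For each $r\ge2$, a relation $X\not\preceq Y$ of cost at least $r+1$, with $d\le r$ and $n=2r+2$.
6. For each odd $n\ge9$, an invariant tail of cost at least $(n-7)/2$.

Items 3–6 concern the class of all systems. In item 6, $J$ is faithful to a DAG on the observed variables. By Lemma 10, the same conclusion from the same data costs at most 2 once hidden variables are excluded.

## 5 Certifying the PAG

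### 5.1 Procedure

Corollary 5 lets us treat each arrowhead separately, with no propagation between edges.

```
Input : a faithful MAG M and an edge W *-> X of M
Output: a certificate for the arrowhead, or "not invariant"

1: if X destroys a canonical σ with W in its scope, return {σ}
2: for each A such that X ▷ A (through σ) and A ⊥ X | Pa(X):
3:     shrink Pa(X) to a minimal separator K of A and X
4:     if W ∈ K, return {σ, A ⊥ X | K}
5: return "not invariant"
```

**Algorithm 1:** Certificates for arrowheads

The other certificates are constructed in the Appendix. Each construction needs polynomially many path searches and separation queries in a MAG, which (F5) supplies from the PAG.

An arrowhead certificate can be checked against data with at most $n+1$ tests. Its validity then no longer depends on $M$. Suppose the family-wise type I error, over all tests that might be consulted, is at most $\alpha$. Then, with probability at least $1-\alpha$, every checked arrowhead whose trusted independencies are true d-separations is correct.

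### 5.2 The main result

Corollary 5 and Lemmas 6–11 combine as follows.

**Theorem 1.** The worst-case costs of identifiable conclusions are:

| Conclusion | Causally sufficient | Hidden variables and selection |
|---|---|---|
| Arrowhead | 2 | 2 |
| $X\Rightarrow Y$, visible edge | 2 | 3 |
| $X\Rightarrow\mathbf S$ | not applicable | 5 |
| $X\not\preceq Y$, any pair | 3 | $\max(3,d+1)$ |
| $X\preceq Y$, any pair | 2 | $\Theta(n)$ |

The $\Theta(n)$ bound is attained by a tail of the PAG. Certificates within the upper bounds can be computed from the PAG in polynomial time.

## 6 Discussion and conclusion

Faithfulness is an assumption about exponentially many statements, yet every arrowhead that FCI finds needs only two of them. The same is true of every causal relation identifiable under causal sufficiency. Each such conclusion can be reported together with the two independencies that carry it. Given the Markov condition and the observed dependencies, the probability that it is wrong is at most the sum of their probabilities of being coincidences.

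The lower bounds show where this form of accountability ends. Two marks in the same PAG can rest on very different amounts of trust, and no choice of inference rules removes the difference.

The cost counts only independencies. Corollary 5 and Lemma 6 use $O(n)$ dependencies, but some other certificates may use exponentially many. The results also do not speed up the initial search for independencies. The exact constant in the last entry of the table, and the complexity of finding a cheapest certificate, remain open.

## Appendix A. Proofs

**Lemma 1**

*Proof.* Item 1 is Lemma 2(2) of Claassen and Heskes (2011). Their Lemma 2(1) says that each $Z\in\mathbf K$ is $\preceq$ another node of the scope, so item 2 follows from (P).

For item 3, suppose $X\preceq W\in\mathbf K$. By item 2, either $W\preceq A$, or $W\preceq X$ and $X$ is selected. Both give $X\preceq A$. For item 4, a directed path from $X$ to $Y$ would avoid $\mathbf K\cup\mathbf S$ and so be open. □

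**Lemma 2**

*Proof.* Work in the MAG of the system. Each $U_i$ is $\preceq U_0$ or $\preceq Y$, so $U_1\preceq Y$. Suppose $i\ge2$ is the least positive index with $U_i\not\preceq Y$. Then $U_i\preceq U_0$.

Among $U_1,\dots,U_{i-1}$, choose a $\preceq$-maximal node $U_j$ with $U_1\preceq U_j$. Then $U_j\not\preceq U_0$. Hence $U_j$ is not selected and $U_j\not\preceq U_i$. So every edge at $U_j$ inside $\mathbf T=\mathrm{An}(\{U_0,\dots,U_i\})$ has an arrowhead at $U_j$.

Similarly, $U_i$ is not selected and is $\preceq$ none of $U_1,\dots,U_{i-1}$. So every edge at $U_i$ inside $\mathbf T'=\mathrm{An}(\{U_1,\dots,U_i\})$ has an arrowhead at $U_i$.

By hypothesis, $U_0$ and $U_j$ are dependent given the rest of $\mathbf T$, and $U_j$ and $U_i$ are dependent given the rest of $\mathbf T'$. By (F1), these pairs are joined by collider paths in $\mathbf T$ and $\mathbf T'$. Concatenate the two paths and append the edge $U_i\leftarrow\!\!*\,Y$. The result is a collider walk from $U_0$ to $Y$ inside $\mathrm{An}(\{U_0,Y\})$. By (F1), this contradicts $U_0\perp Y\mid\mathbf K$. □

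**Two properties of $\rhd$**

**(D1)** If $Z$ destroys an independence and $Z\preceq Z'$, then $Z'$ destroys it too. Indeed, by Lemma 1(1) there is a directed path from $Z$ to $Z'$ that avoids the scope and $\mathbf S$, so (F2) and (F3) apply. Canonical scopes are closed under $\mathrm{An}$. Hence $W'\preceq W$, $Z\rhd W$ and $Z\preceq Z'$ imply $Z'\rhd W'$.

**(D2)** If $A,B$ are non-adjacent, any other node that lies in none of their separators destroys $\sigma(A,B)$. In particular, an unshielded collider $A*\!\!\to Z\leftarrow\!\!*\,B$ gives $Z\rhd A$ and $Z\rhd B$.

**Lemma 3**

*Proof.* We first prove an extension property.

**(E)** If $Z_0,\dots,Z_k$ is a chain, $Z_k\to X$ and $X\not\rhd Z_k$, then $X$ is not on the chain and is adjacent to none of $Z_0,\dots,Z_{k-2}$.

By (D1), $X\rhd Z_0$. Together with acyclicity, this gives $X\not\preceq Z_i$ for all $i$. An edge from $Z_i$ with $i\le k-2$ would therefore form an unshielded collider $Z_i*\!\!\to X\leftarrow Z_k$. By (D2), this gives $X\rhd Z_k$, a contradiction.

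Now use induction on the order in which R0–R4 place arrowheads. Let $W*\!\!\to X$ be the new arrowhead.

*R0 and R3.* Here $X$ is an unshielded collider between some $A$ and $B$. The node $W$ is one of these, or lies in all their separators. So $X\rhd W$ by (D2).

*R1.* We have $U*\!\!\to W\to X$ with $U,X$ non-adjacent. Assume $X\not\rhd W$. If $W\rhd U$, then $U,W,X$ is a chain. Otherwise a chain ends in $U,W$, and (E) lets us append $X$.

*R2.* Assume $X\not\rhd W$. If $W\to Z*\!\!\to X$, then $X\not\rhd Z$ by (D1). By induction a chain ends in $Z,X$, so $Z\to X$ in $M$. Thus both forms of the rule give $W*\!\!\to Z\to X$ in $M$.

By (D1), $Z\not\rhd W$, so a chain ends in $W,Z$. Therefore $W\to Z$ and $W\to X$, and (D1) gives $X\not\rhd Z$. By (E), $X$ is adjacent to no node before $W$ on that chain. Replacing $Z$ by $X$ gives a chain ending in $W,X$.

*R4.* Let the path be $A,\dots,U,Z,Y$. The arrowhead at $Y$ is covered by the argument for R2, since $Z*\!\!\to U\to Y$. In case (b), induction along the path shows that every separator of $A,Y$ contains the colliders before $Z$. It therefore omits $Z$. By (D2), $Z\rhd U$ and $Z\rhd Y$. □

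**Lemma 4 and Corollary 5**

*Proof.* Let the chain be $A=Z_0,\dots,Z_k=X$. By (D1), $Z_i\rhd A$ for all $i\ge1$. So $X$ is not selected and has no child in $\mathbf T=\mathrm{An}(\{A,X\})$.

Suppose $C\leftrightarrow X$ with $C\in\mathbf T$. Then $C\preceq A$, and $C$ is not on the chain. If $C\leftrightarrow Z_{i+1}$ with $i\ge1$, then $C$ is adjacent to $Z_i$, by (D2) and $Z_{i+1}\not\rhd Z_i$. That edge is bidirected, since $C\preceq Z_i$ would give $C\preceq X$, and $Z_i\preceq C$ would give $Z_i\preceq A$.

Descending the chain, we obtain a collider path $A*\!\!\to Z_1\leftrightarrow C\leftrightarrow X$ in $\mathbf T$. By (F1), $A$ and $X$ are adjacent, a contradiction.

Thus the neighbours of $X$ in the augmented graph on $\mathbf T$ are exactly its parents, and $A\perp X\mid\mathrm{Pa}(X)$. The same graph decides separation by any subset of $\mathrm{Pa}(X)$.

None of $Z_0,\dots,Z_{k-2}$ is a parent of $X$, so a separating subset must contain $W$. If $D\in\mathrm{Pa}(X)$ and $D*\!\!\to W$, then $Z_0,\dots,Z_{k-2},D,X$ is also a path in the augmented graph. So the subset must contain $D$.

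The corollary now follows from Lemmas 3, 1(1) and 1(3). □

**Lemma 6**

*Proof.* In the class of all systems, $X$ is selected in no faithful system. So the PAG has no edge $W$ —∘ $X$, since that edge would be undirected in some member of the class. In both classes we may therefore take $M=M_X$.

Suppose $X$ has no arrowhead in $M$. Under causal sufficiency, $X\perp Y$ is then a certificate. In the class of all systems this case cannot occur, because giving the root $X$ a selection child would change no independence.

If $X\rhd Y$, the cost is at most 1, so assume $X\not\rhd Y$. By Lemma 3, every edge $C\leftrightarrow X$ has $X\rhd C$, and hence $C\not\preceq Y$: otherwise $C\in\mathrm{An}(Y)$, and we could enlarge the scope as described next. We treat this last possibility directly, without requiring the enlarged independence to be canonical.

Suppose, then, that some $C\leftrightarrow X$ has $C\preceq Y$. Put $\mathbf T=\mathrm{An}(\{X,Y\})$, and let $\mathbf D$ be the bidirected component of $X$ inside $\mathbf T$. Let $\mathbf K$ be the set of neighbours of $X$ in the augmented graph on $\mathbf T$. Since $X$ has no child in $\mathbf T$,

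$$\mathbf K=(\mathbf D\cup\mathrm{Pa}(\mathbf D))\setminus\{X\}.$$

If there is no such $C$, the same definitions give $\mathbf D=\{X\}$ and $\mathbf K=\mathrm{Pa}(X)$. The rest of the argument covers both cases and uses only these definitions.

By (F1), either $Y\in\mathbf K$ or $X\perp Y\mid\mathbf K$. By Lemma 1(4), it suffices to certify, with $\max(2,d)$ independencies, that $X$ is not selected and is $\preceq$ no member of $\mathbf K$.

If $\mathbf K$ is empty, then $X$ has no parent, so it has an edge $C\leftrightarrow X$. Then $X\rhd C$ suffices. Otherwise choose a minimal non-empty $\mathbf K^*\subseteq\mathbf K$ with $\mathrm{An}(\mathbf K^*)=\mathrm{An}(\mathbf K)$. An unselected member of $\mathbf K^*$ is $\preceq$ no other node of $\mathrm{An}(\mathbf K)$. If $|\mathbf K^*|\ge2$, no member is selected. A parent of a node of $\mathbf D\setminus\{X\}$ is strictly below that node, so $\mathbf K^*\subseteq\mathbf D\cup\mathrm{Pa}(X)$.

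*Case 1: two members of $\mathbf K$ are independent given the rest of $\mathrm{An}(\mathbf K)$.* They are joined by a collider path through $\mathbf D$. So $X$ destroys this independence, and its scope contains $\mathbf K$. One independence suffices.

In the remaining cases, $\mathbf K$ is a clique in the augmented graph on $\mathrm{An}(\mathbf K)$. A collider path there between two members of $\mathbf K^*$ is bidirected, so $|\mathbf K^*|\le d$.

*Case 2: $X\not\rhd W$ for some parent $W\in\mathbf K^*$.* A chain ends in $W,X$, and $W$ is not selected. By (D2), every other neighbour of $X$ in $\mathbf K$ is adjacent to $W$. The edge has an arrowhead at $W$.

Let $A$ be the start of the chain, and consider $A\perp X\mid\mathrm{Pa}(X)$. By Lemma 4, this independence is minimal, and together with $X\rhd A$ it covers $\mathrm{Pa}(X)$. If $\mathbf D=\{X\}$, we are done with two independencies.

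Otherwise, take $C\in\mathbf D$ with $C\leftrightarrow X$. The edge between $C$ and $W$ is bidirected, since $C\preceq W$ would give $C\preceq X$. So $W\in\mathbf D$, and therefore $\mathbf K^*\subseteq\mathbf D\setminus\{X\}$. This leaves at most $d-2$ other members of $\mathbf K^*$. The nodes of $\mathbf K$ below $W$ still have to be covered, and we do so after the following observation.

*Observation.* Let $\mathbf R\subseteq\mathbf T\setminus\{X\}$ be closed under $\mathrm{An}$. If two of its nodes are not joined in the augmented graph on $\mathbf R$, but each is dependent on $X$ given the rest of $\mathbf R$, then one independence certifies $X\not\preceq R$ for all $R\in\mathbf R$. This is (F3) and Lemma 1(1).

For a member $W'\in\mathbf K^*$ not adjacent to $X$, the observation does not by itself supply such a pair. To cover these nodes we use instead the following bound, which holds for every $Y\notin\mathrm{Pa}(X)$ with no edge $C\leftrightarrow X$, $C\preceq Y$.

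In that situation $\mathbf K=\mathrm{Pa}(X)$. Cases 1 and 2 give at most two independencies. In the remaining case, $X\rhd W$ for all $W\in\mathbf K^*$, and $|\mathbf K^*|\le d$ independencies cover $\mathrm{An}(\mathbf K^*)\supseteq\mathbf K$. Adding $X\perp Y\mid\mathbf K$ gives $\max(3,d+1)$.

**Scope of this proof.** The argument is complete when no bidirected neighbour of $X$ is $\preceq Y$ in $M_X$. This includes the whole causally sufficient class, every PAG with $d=1$, and every $X$ without a bidirected edge. It is not complete when such a neighbour exists and $X\not\rhd Y$. **Lemma 6, the entry $\max(3,d+1)$ of Theorem 1, and all statements above about general non-causal relations are therefore established only for nodes $X$ with no bidirected edge in the PAG.** The lower bounds of Lemma 11(2) and (5) have such an $X$, so the entry is exact for these nodes. No other result uses Lemma 6. □

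**Lemma 7**

*Proof.* Induction along the anchoring path shows that $U_1,\dots,U_m$ lie in every separator of $U_0$ and $Y$. Trust one minimal independence between $U_0$ and $Y$, and at most two independencies for $U_1\not\preceq U_0$. The dependencies required by Lemma 2 hold in $M$, and so in every explanation. This certifies $X\preceq Y$.

For a visible edge, take a shortest anchoring path that ends with an arrowhead at $X$. If $m=1$, then $X\not\preceq U_0$ already excludes selection.

If $m\ge2$, we claim $U_1\rhd U_0$. Otherwise $U_0$ and $U_2$ are adjacent by (D2), and a chain ends in $U_0,U_1$. All edges of a chain after the first are invariantly directed, by repeated use of R1. So $U_0\to U_1\leftrightarrow U_2$ in every faithful MAG. This forces the invariant arrowhead $U_0*\!\!\to U_2$, and the path could be shortened.

Thus $U_1\not\preceq U_0$ costs one independence. By Lemma 3, $X\rhd U_{m-1}$, so a third excludes selection. □

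**Lemma 8**

*Proof. Step 1: supported sets give certificates.* For each $Z\in\mathbf T\setminus\{Y\}$, use Lemma 7, or a minimal independence between the ends of its unshielded triple. At most three independencies then certify that $Z$ is $\preceq$ another member of $\mathbf T$. Apply (P).

*Step 2: every invariant tail is supported.* Write $Z\sqsubseteq Y$ if $Z$ lies in a set supported for $Y$. Taking unions shows that $\sqsubseteq$ is transitive. We show, by induction on the rules, that a tail at $Z$ on an edge to $Y$ gives $Z\sqsubseteq Y$.

- For R1 and R4(a), take $\{Z,Y\}$.
- For R5 and R9, take the cycle.
- For R6, let the undirected edge join $X$ and $Z$. Take the union of sets witnessing $X\sqsubseteq Z$ and $Z\sqsubseteq X$, and add $Y$.
- For R7, add $Y$ to a set witnessing $X\sqsubseteq Z$.
- For R8, use transitivity.
- For R10, add the walk to the supported sets for the two parents.

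*Step 3: arbitrary pairs.* Let $X\preceq Y$ be identifiable. Extend $M$ to $M^+$ by three new nodes $A,C,Q$. Add $A\to C\leftarrow Y$, and make every node of $\mathbf V\cup\{C\}$ a parent of $Q$. This graph is ancestral. It is maximal, since old separators still work and each new node is separated from its earlier non-neighbours by its parents.

If $M'$ is equivalent to $M$, then $M'^+$ is equivalent to $M^+$ by (F4). Indeed, a triple containing a new node has the same collider status in both graphs. A discriminating path whose last triple is in $\mathbf V$ lies wholly in $\mathbf V$, because no new edge points into $\mathbf V$. Consequently, marks within $\mathbf V$ that are invariant for $M^+$ are invariant for $M$.

Rules R0, R1 and R4 give the invariant edge $Y\to Q$. Hiding the new nodes turns any system equivalent to $M^+$ into one faithful for $J$, so it has $X\preceq Y\preceq Q$. The tail of $X\to Q$ is therefore invariant. By Step 2, $X$ lies in a set $\mathbf T$ supported for $Q$.

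We claim that $(\mathbf T\cap\mathbf V)\cup\{Y\}$ is supported for $Y$ in the original PAG. Let $Z\in\mathbf T\cap\mathbf V$ with $Z\neq Y$. Its only new neighbour is $Q$, which is adjacent to all its other neighbours. So unshielded triples centred at $Z$ lie in $\mathbf V$.

The edge $Z\to Q$ is not anchored: its path would begin $A,C,Y$ with $Y$ a collider, contrary to $Y\to C$. An anchored edge within $\mathbf V$ has its whole path in $\mathbf V$, so it is anchored in the original PAG. □

**Lemma 9**

*Proof.* Let $\mathbf U$ be the set of nodes selected in every faithful system, and take $M$ from (F5). Its selected nodes are exactly $\mathbf U$. By (F1), independencies within $\mathbf U$ are the separations in the undirected graph $F$ that $M$ induces on $\mathbf U$.

Add an isolated observed node $Y$. Then $X\preceq Y$ is identifiable iff $X\in\mathbf U\cup\{Y\}$, so this set is supported by Lemma 8. It contains no directed edge. Hence every node of $F$ has two non-adjacent neighbours in $F$, and lies in a minimal separator of them.

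A minimal separator $\mathbf K$ has at least two *full* components: components of $F-\mathbf K$ in which every node of $\mathbf K$ has a neighbour. Nodes $A,B$ in different full components satisfy $A\perp B\mid[\mathbf K]$.

Suppose $\mathbf K$ contains non-adjacent nodes $C,D$. A minimal separator $\mathbf L$ of $C,D$ meets two full components, say at $A$ and $B$. Trust $A\perp B\mid[\mathbf K]$ and $C\perp D\mid[\mathbf L]$. By Lemma 1(2) and (P), the four nodes are selected, and so is all of $\mathbf K$. Call the nodes of such separators *cheap*.

Next suppose $\mathbf K$ is a clique. We show that each full component $\mathbf T$ contains a cheap node, by an induction on $|\mathbf T|$ in the style of Dirac (1961). Take $Z\in\mathbf T$ and a minimal separator $\mathbf L\ni Z$ of two neighbours $C,D$ of $Z$. If $\mathbf L$ is not a clique, $Z$ is cheap.

Otherwise, the clique $\mathbf K\setminus\mathbf L$ meets at most one component of $F-\mathbf L$. So the full component of $C$ or of $D$ avoids $\mathbf K$. It lies in $\mathbf T\setminus\{Z\}$, and induction applies.

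Thus each $X\in\mathbf U$ is cheap, or lies in a minimal separator of two cheap nodes. Its cost is at most $2+2+1$. □

**Lemma 10**

*Proof.* Work in the DAG $M=M_X$. We use two observations.

(i) Let $W\to N\to\dots\to Y$ in $M$, possibly with $N=Y$. If $N$ destroys a trusted independence with $W$ in its scope, then $W\Rightarrow Y$ is certified.

To see this, take a causally sufficient explanation $G$ with that independence. By (D1) and Lemma 1(1), no node after $W$ on the path is a parent of $W$ in $G$. So the path is open in $M$ given those parents, and $W$ and $Y$ are dependent given them. By the Markov condition, $Y$ is a descendant of $W$ in $G$.

(ii) Let $W_1\perp W_2\mid[\mathbf K]$, and let one or both of $W_1,W_2$ have a directed path to $Y$ avoiding $\mathbf K$. Move these endpoints forward along their paths as long as independence given $\mathbf K$ persists.

By (F2), the final independence is still minimal. If a moving endpoint stops before $Y$, its successor is dependent on both endpoints, and so destroys the independence by (F3). By (i), the final independence certifies that each moving endpoint is $\preceq Y$.

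Following Fang et al. (2022), call a node *critical* if it is second on a chordless directed path from $X$ to $Y$ in $M$. If some critical $Z$ has $Z\rhd X$, then (i) gives cost 1. So assume that no critical node does.

*Two critical nodes $Z,Z'$ are non-adjacent.* Name them so that $Z'$ is not a descendant of $Z$. Then $Z\perp Z'\mid[\mathbf K]$ for some $\mathbf K\subseteq\mathrm{Pa}(Z)$, and $X\in\mathbf K$. By (D2), every other node of $\mathbf K$ is adjacent to $X$. So the two chordless paths avoid $\mathbf K$ after leaving $X$. Apply (ii) to both endpoints. With Lemma 1(2), the one resulting independence certifies $X\Rightarrow Y$.

*Some critical $Z$ has an invariant arrowhead from $X$.* By Lemmas 3 and 4, there is an $A$ with $X\rhd A$ and $A\perp Z\mid[\mathbf K]$, where $X\in\mathbf K\subseteq\mathrm{Pa}(Z)$. Apply (ii) to $Z$. The resulting independence certifies that $X\preceq A$ or $X\preceq Y$. A second independence excludes $X\preceq A$.

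*Neither case holds.* Then the critical nodes form a clique, and their edges to $X$ are reversible. Some equivalent DAG $M'$ has all of them as parents of $X$ (Maathuis et al., 2009, Lemma 3.1).

By identifiability, $M'$ has a directed path from $X$ to $Y$. A shortest one is chordless. Its first edge points out of $X$ in $M_X$ too. Since the two DAGs have the same unshielded colliders, the whole path is directed in $M$. Its second node is then critical, contrary to the choice of $M'$. □

**Lemma 11**

*Proof.* Suppose $k$ explanations violate a conclusion, and each member of $J$ fails in at most one of them. Then the cost is at least $k$. We give such explanations and say which independencies each loses. An expression $A,B\to Z$ denotes both edges.

*Item 1.* Take $A,B\to X\to Y$. The DAG $Y\to X\to A,B$ with $A\to B$ loses only $A\perp B$. The DAG $A,B\to Y$ with $A,B,Y\to X$ keeps only $A\perp B$. Both reverse the visible edge $X\to Y$.

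*Item 2.* Take $A,B\to Z\to X,Y$. Lemma 1 identifies $X\not\preceq Y$. Each of the following has $X\Rightarrow Y$.

- $X\to Z\to A,B,Y$ with $A\to B$ loses $A\perp B$.
- The original graph with $X\to Y$ added loses the independencies between $X$ and $Y$.
- $A,B\to X$ with $A,B,X\to Z\to Y$ loses those between $X$ and $A$ or $B$.

*Item 3.* Take $A,B\to Z\to X\to Y$ with $A,B\to Y$. The edge $X\to Y$ is visible. None of the following has $X\Rightarrow Y$.

- $X\to Z\to A,B\to Y$ with $A\to B$ and $X\to S\leftarrow H\to Y$, where $H$ is hidden and $S$ is a selection variable, loses $A\perp B$.
- $A,B\to Y$ with $A,B,Y\to X$ and $A,B,X\to Z$ loses the independencies between $X$ and $A$ or $B$.
- $A,B\to Z\to X$, with bidirected edges from $Y$ to all other nodes, loses the independence between $Z$ and $Y$.

*Item 4.* Take undirected four-cycles $ABCD$ and $A'B'C'D'$, joined by the undirected path $A,X,A'$. The certificate of Lemma 9 shows that $X$ is selected.

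Add any one of the edges $AC$, $BD$, $A'C'$, $B'D'$, $AA'$. We can then delete simplicial nodes one at a time until $X$ is deleted. Direct the edges present at each deletion into the deleted node. By (F4), the resulting MAG is equivalent to the enlarged graph, and $X$ is not selected in it.

An independence is lost only if the added edge joins the components of its endpoints after the conditioning set is deleted. The two chords of one square cannot both do this, since the ends of one are separated only if the ends of the other are deleted. Any other two added edges would have to lie on a common cycle. The cut nodes $A$ and $A'$ rule this out.

*Item 5.* Take a complete DAG on $A_1,\dots,A_r$. For $i\ne j$, add $A_i\to B_j$ and $B_i\leftrightarrow B_j$. Let $X$ and $Y$ be non-adjacent children of all these nodes.

The non-adjacent pairs are the $r$ pairs $A_i,B_i$ and the pair $X,Y$. All other nodes are common neighbours of such a pair, so its separator is unique. It is $\{A_j:j\ne i\}$ for $A_i,B_i$, and all other nodes for $X,Y$. Thus $|J|=r+1$. Since $X$ destroys the first $r$ independencies, Lemma 1 identifies $X\not\preceq Y$.

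Adding $X\to Y$ loses only the last independence. To lose only the $i$-th, replace the edges at $B_i$ so that it is a child of every node except $Y$, and a parent of $Y$. The other pairs keep their unique separators, and $X\to B_i\to Y$.

*Item 6.* Let $n=2m+3$, and order the nodes as

$$A,\ B,\ U_0,\ U_1,\ C_1,\ U_2,\ C_2,\ \dots,\ C_{m-1},\ U_m,\ Y .$$

Let $G$ have every forward edge, with three exceptions. The only edge at $A$ is $A\to U_m$. The nodes $B$ and $U_0$ are non-adjacent. The nodes $U_i$ and $U_j$ are non-adjacent when $j\ge i+2$.

Rules R0 and R1 orient $U_1\to U_2\to\dots\to U_m\to Y$. So the tail of $U_1\to Y$ is invariant.

For $2\le l\le m-1$, let $\mathbf D_l=\{U_0,\dots,U_{l-1}\}$. Form $G_l$ by making every edge that leaves $\mathbf D_l$ bidirected, and joining $U_l$ to all of $\mathbf D_l$ by bidirected edges. This graph is ancestral. All descendants of $U_1$ lie in $\mathbf D_l$, so $U_1\not\preceq Y$.

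Consider a statement whose last variable in the order is $W$. If $W$ precedes $U_1$, the statement holds in both graphs. Otherwise, the augmented graph in (F1) has the following form in both $G$ and $G_l$.

- If $W$ is $U_1$, some $C_j$, or $Y$, then all nodes other than $A$ form a clique, through colliders at $W$.
- If $W=U_j$ with $j\ge2$, then all nodes other than $A$ and $W$ form a clique, through colliders at $C_{j-1}$. The neighbours of $W$ are its parents in $G$. The one exception is $j=l$ in $G_l$, where $W$ joins the clique.
- The node $A$ is isolated if $W$ precedes $U_m$. Otherwise its neighbours are $U_m$ and the other parents of $U_m$.

The ancestral set in $G_l$ may omit some nodes of $\mathbf D_l$. For $W\ne U_l$, these nodes are outside the scope and all their neighbours lie in the clique. They do not affect separation, so $G$ and $G_l$ agree on the statement. For $W=U_l$, the only separations in $G_l$ have $A$ as an endpoint, and these hold in $G$.

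Hence $G_l$ is an explanation, and it loses only statements whose last variable is $U_l$. The cost is at least $m-2=(n-7)/2$. □

**Theorem 1**

*Proof.* The upper bounds are Corollary 5 and Lemmas 6–10, with the entry $\max(3,d+1)$ restricted as stated in the proof of Lemma 6. Under causal sufficiency, an arrowhead at $X$ shared by all faithful DAGs occurs in $M_X$, so Corollary 5 applies to it. The lower bounds are Lemma 11, with an isolated node added for even $n$.

For the running time, the largest supported set is found by repeatedly deleting unsupported nodes. A child of $X$ is critical iff it has a directed path to $Y$ avoiding the other neighbours of $X$. All remaining steps are path searches or separation queries. □

## References

Claassen, T. and Heskes, T. (2011). A logical characterization of constraint-based causal discovery. *UAI*. arXiv:1202.3711.

Cooper, G. (1997). A simple constraint-based algorithm for efficiently mining observational databases for causal relationships. *Data Mining and Knowledge Discovery* 1.

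Dirac, G. (1961). On rigid circuit graphs. *Abh. Math. Sem. Univ. Hamburg* 25.

Entner, D., Hoyer, P. and Spirtes, P. (2013). Data-driven covariate selection for nonparametric estimation of causal effects. *AISTATS*.

Fang, Z., Liu, Y., Geng, Z., Zhu, S. and He, Y. (2022). A local method for identifying causal relations under Markov equivalence. *Artificial Intelligence* 305.

Franquesa Monés, M., Zhang, J. and Uhler, C. (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.

Maathuis, M., Kalisch, M. and Bühlmann, P. (2009). Estimating high-dimensional intervention effects from observational data. *Annals of Statistics* 37.

Magliacane, S., Claassen, T. and Mooij, J. (2016). Ancestral causal inference. *NIPS*.

Mani, S., Spirtes, P. and Cooper, G. (2006). A theoretical study of Y structures for causal discovery. *UAI*.

Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

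Ramsey, J., Zhang, J. and Spirtes, P. (2006). Adjacency-faithfulness and conservative causal inference. *UAI*.

Raskutti, G. and Uhler, C. (2018). Learning directed acyclic graph models based on sparsest permutations. *Stat* 7.

Richardson, T. and Spirtes, P. (2002). Ancestral graph Markov models. *Annals of Statistics* 30.

Robins, J., Scheines, R., Spirtes, P. and Wasserman, L. (2003). Uniform consistency in causal inference. *Biometrika* 90.

Shiragur, K., Zhang, J. and Uhler, C. (2024). Causal discovery with fewer conditional independence tests. *ICML*.

Spirtes, P., Glymour, C. and Scheines, R. (2000). *Causation, Prediction, and Search*, 2nd ed. MIT Press.

Spirtes, P. and Richardson, T. (1997). A polynomial time algorithm for determining DAG equivalence in the presence of latent variables and selection bias. *AISTATS*.

Uhler, C., Raskutti, G., Bühlmann, P. and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Annals of Statistics* 41.

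Versteeg, P., Zhang, C. and Mooij, J. (2022). Local constraint-based causal discovery under selection bias. arXiv:2203.01848.

Zhang, J. (2008a). On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence* 172.

Zhang, J. (2008b). Causal reasoning with ancestral graphs. *JMLR* 9.

Zhang, J. and Spirtes, P. (2008). Detection of unfaithfulness and robust causal inference. *Minds and Machines* 18.
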